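# Confidence intervals for extreme quantiles at all levels, without a second-order condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct asymptotic confidence intervals for quantiles lying beyond the range of an independent sample of size $n$. The distribution is only assumed to belong to a maximum domain of attraction, with any real index. The coverage probability tends to its nominal value uniformly over all levels in $(0,1/n]$, and the same construction gives a simultaneous band. Compared with a theorem of Gardes and Maistre, this removes the heavy-tail model, the second-order condition and the restriction on the depth of the extrapolation.

Under this sole assumption the interval uses a fixed number of order statistics and its standardized length does not vanish, which we show to be unavoidable. When a rate is known in the first-order condition, this number may grow, and the length then has the optimal order for indices larger than $-1/2$. For heavy tails, we also modify the interval of Gardes and Maistre. The resulting band is asymptotically exact for every nominal probability if and only if a condition weaker than their first-order model holds.

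**Keywords:** Extreme quantiles; confidence interval; confidence band; maximum domain of attraction.

## 1 Introduction

Consider independent copies $X_1,\dots,X_n$ of a real random variable with distribution function $F$. We write $Q(\beta):=\inf\{x: F(x)\ge 1-\beta\}$ for the quantile of level $\beta$, and $Y_1\ge\dots\ge Y_n$ for the sample in decreasing order. Here a quantile is called *extreme* when $\beta\le 1/n$. Given $\gamma\in(0,1)$, we look for a random interval whose probability of containing $Q(\beta)$ tends to $\gamma$.

Such an interval requires extrapolation, and therefore a model for the tail. Gardes and Maistre [6] use the two following conditions.

**(A.1)** For some $\xi>0$, $u^\xi Q(u)$ has a finite positive limit as $u\to0$.

**(A.2)** For some $\rho<0$, some function $A$ vanishing at infinity and all $x>0$,
$$\lim_{u\to0}\frac{Q(u/x)/Q(u)-x^\xi}{A(1/u)}=x^\xi\int_1^x s^{\rho-1}\,ds .$$

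Let $b_L<b_R$ be the quantiles of orders $(1-\gamma)/2$ and $(1+\gamma)/2$ of the Beta distribution with parameters $m$ and $n-m+1$. Given an estimator $\bar\xi_n$ of $\xi$, they combine these quantiles with the extrapolation of Weissman [17] and set
$$I_n(\beta):=\left[Y_m(b_L/\beta)^{\bar\xi_n},\;Y_m(b_R/\beta)^{\bar\xi_n}\right].$$
In our notation, their main result reads as follows.

**Proposition 1 ([6, Theorem 1])** *Let $F$ be continuous, strictly increasing and satisfy (A.1) and (A.2). Let $m\to\infty$, $m/n\to0$ and $n\beta_n\to c\in[0,1)$. Suppose that $(\bar\xi_n-\xi)/\sigma_n$ has a non-degenerate limit for some $\sigma_n\to0$, and that*
$$m^{1/2}\max\left(|A(n/m)|,\ \sigma_n\ln\frac{m}{n\beta_n}\right)\to0 .$$
*Then $\mathbb P(I_n(\beta_n)\ni Q(\beta_n))\to\gamma$.*

For the Hill estimator based on $k$ observations, $\sigma_n=k^{-1/2}$ provided that $k^{1/2}A(n/k)\to0$. The result thus needs a heavy tail, a second-order expansion, and a level that is not too small.

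Second-order information also underlies the intervals of Peng and Qi [13] and Buitendag et al. [2], and the uniformly valid intervals of Sasaki and Wang [15]. The same is true of the recent confidence sets of Zhou [18] for the tail index. For a real index, the standard Gaussian limit [8, Theorem 4.3.1] requires both a second-order condition and $\ln(n\beta_n)=o(k^{1/2})$. General domains of attraction are also the subject of Gardes, Maistre and Podgorny [7]. We have not had access to that text, and we claim no novelty for allowing a real index as such.

The first-order condition is known to suffice when a fixed number of order statistics is used; see Weissman [17], Dekkers and de Haan [4], Chernozhukov and Fernández-Val [3] and Müller and Wang [12]. These works are the closest to ours. They concern levels with $n\beta_n\to c>0$, or a finite endpoint.

Our purpose is to show that the first-order condition suffices for all extreme levels at once, and to determine what this costs in length. Section 2 gives the interval and its coverage. Section 3 returns to heavy tails and gives a shorter interval, valid in particular under (A.1) alone. Section 4 gives lower bounds on the length. The study is theoretical, and the proofs are in the Appendix.

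## 2 Construction of the confidence interval

For $\theta\in\mathbb R$ and $x\geq0$, let $D(\theta,x):=\int_0^xe^{\theta s}ds$. The generalized Pareto (GP) distribution with index $\theta$ has quantile function $u\mapsto D(\theta,\ln(1/u))$. We measure the departure of the tail of $F$ from a GP tail by
$$\Omega_\xi(u):=\sup_{0<v\le u}\ \sup_{1\le x\le4}\left|\frac{Q(v/x)-Q(v)}{Q(v/2)-Q(v)}-\frac{D(\xi,\ln x)}{D(\xi,\ln2)}\right|,$$
with $\Omega_\xi(u)=\infty$ if a denominator vanishes. Our only assumption is the following.

**(B.1)** For some $\xi\in\mathbb R$, $\Omega_\xi(u)\to0$ as $u\to0$.

This is the classical first-order condition: it holds exactly when $F$ is in the maximum domain of attraction with index $\xi$. One direction follows from [8, Theorem 1.1.6] and the monotonicity of $Q$, and the other from the same theorem and Lemma 1. Continuity of $F$ is not required.

For $2\le k\le n/4$, we use the estimator of Pickands [14] and the extrapolation formula of Dekkers and de Haan [4], in which we leave the index free:
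$$\widehat\xi_n(k):=\frac1{\ln2}\ln\frac{Y_k-Y_{2k}}{Y_{2k}-Y_{4k}},\qquad 
\widehat Q_n(\theta,\beta):=Y_k+(Y_k-Y_{2k})\frac{D\big(\theta,\ln\frac{k}{n\beta}\big)}{D(-\theta,\ln2)} .$$
If $Y_k>Y_{2k}$ and $\beta\le1/n$, the map $\theta\mapsto\widehat Q_n(\theta,\beta)$ increases from $Y_k$ to $\infty$. Let $\Theta_n(\beta)$ be the solution in $\theta$ of $\widehat Q_n(\theta,\beta)=Q(\beta)$, with $\Theta_n(\beta)=-\infty$ if $Q(\beta)\le Y_k$. For a non-empty set of levels $\mathcal B\subset(0,1/n]$, put
$$T_n(\mathcal B):=\sup_{\beta\in\mathcal B}\big|\Theta_n(\beta)-\widehat\xi_n(k)\big| .$$
Let $c_n(\theta,\mathcal B)$ be the quantile of order $\gamma$ of $T_n(\mathcal B)$ when $F$ is the GP distribution with index $\theta$. It can be computed by simulating three uniform order statistics.

**Definition 1** *Let $\widehat c_n:=c_n\big(\widehat\xi_n(\lfloor\sqrt n\rfloor),\mathcal B\big)$. For $\beta\in\mathcal B$, the confidence interval for $Q(\beta)$ is*
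$$J_n(\beta,\mathcal B):=\left[\widehat Q_n\big(\widehat\xi_n(k)-\widehat c_n,\beta\big),\ \widehat Q_n\big(\widehat\xi_n(k)+\widehat c_n,\beta\big)\right].$$
*If ties leave one of the two estimators undefined, or if $\widehat c_n=\infty$, we set $J_n(\beta,\mathcal B)=\mathbb R$.*

The choice $\mathcal B=\{\beta\}$ gives an interval for one quantile. The choice $\mathcal B=(0,1/n]$ gives a band for the whole tail.

The reason for working on the scale of the index is the following. Under (B.1), the relative error of a GP extrapolation may be unbounded as $\beta\to0$. However, a small change of the index always compensates for this error, and the size of the change is bounded uniformly in $\beta$ (Lemma 1). It is then enough that the change be small compared with the sampling error $k^{-1/2}$.

Let $M>0$, and let $\omega:(0,1)\to[0,\infty]$ be non-decreasing with $\omega(0+)=0$. We denote by $\mathcal F(M,\omega)$ the set of distributions such that $\Omega_\xi\le\omega$ for some $\xi\in[-M,M]$.

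**Theorem 1** *Let $k=k_n$ be a sequence of integers, bounded or not, such that*
$$k_n!>\frac1{1-\gamma},\qquad \frac{k_n}n\to0\qquad\text{and}\qquad k_n^{1/2}\,\omega(5k_n/n)\to0. \tag{1}$$
*Then*
$$\lim_{n\to\infty}\ \sup_{F\in\mathcal F(M,\omega)}\ \sup_{\emptyset\ne\mathcal B\subset(0,1/n]}\Big|\mathbb P\big(J_n(\beta,\mathcal B)\ni Q(\beta)\text{ for all }\beta\in\mathcal B\big)-\gamma\Big|=0 .$$

The interval does not use $M$, and it involves $\omega$ only through the choice of $k_n$. For constant $k_n$, the last two conditions in (1) always hold. Taking $\omega=\Omega_\xi$ therefore gives the next statement.

**Corollary 1** *Assume only (B.1), and fix $k$ with $k!>1/(1-\gamma)$. Then*
$$\sup_{0<\beta\le1/n}\Big|\mathbb P\big(J_n(\beta,\{\beta\})\ni Q(\beta)\big)-\gamma\Big|\to0,$$
*and the simultaneous coverage probability of the band on $(0,1/n]$ tends to $\gamma$.*

For $\gamma=0.95$, any $k\ge4$ is allowed.

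A second-order condition permits $k$ to grow. We call $\ln(\sup C/\inf C)$ the *log-length* of an interval $C\subset(0,\infty)$. Intervals not contained in $(0,\infty)$ have infinite log-length.

**Corollary 2** *Assume (A.2) with $\xi>0$, where $\rho=0$ is also allowed if $|A|$ is eventually non-increasing. Let $k\to\infty$, $k/n\to0$ and $k^{1/2}A(n/k)\to0$. Then both conclusions of Corollary 1 hold.*

*If, moreover, the conditions of Proposition 1 hold for the Hill estimator based on $k$ observations, then the ratio of the log-lengths of $J_n(\beta_n,\{\beta_n\})$ and $I_n(\beta_n)$ tends to $0$ in probability.*

The case $\rho=0$ includes the log-Gamma distribution, which appears in the simulations of [6] but is not covered by Proposition 1.

## 3 A length reduction procedure

For a heavy tail and a fixed $k$, the log-length of $J_n$ is $\mathcal O_{\mathbb P}(1+\ln(1/(n\beta)))$; see (10) below. Under (A.1), the log-length can be kept bounded at all polynomially small levels, still without (A.2). A weaker condition is in fact enough.

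**(B.2)** The function $Q$ is positive near $0$ and, for some $\xi>0$, the function $L(u):=\ln(u^\xi Q(u))$ satisfies
$$\eta(u):=\sup_{0<v\le u}\ \sup_{v^2\le w\le v}|L(w)-L(v)|\to0\quad\text{as }u\to0 .$$

This is a form of the super-slow variation of Anderson [1]. It follows from (A.1), and it also holds if $Q(u)=u^{-\xi}\ln\ln(1/u)$ near $0$.

We keep the form of $I_n$, but use a different exponent at each end. These exponents are variants of the estimator of de Haan and Resnick [9].

**Definition 2** *Let $1\le m<k\le n$ with $nb_R<k$. If $Y_m>Y_k>0$, set*
$$K_n(\beta):=\left[Y_m(b_L/\beta)^{\check\xi_L},\ Y_m(b_R/\beta)^{\check\xi_R}\right],\qquad\text{where }\ \check\xi_\bullet:=\frac{\ln(Y_m/Y_k)}{\ln(k/(nb_\bullet))} .$$
*Otherwise $K_n(\beta)$ is empty.*

In logarithmic coordinates, each bound is the straight line through $(k/n,Y_k)$ and $(b_\bullet,Y_m)$. The first point is almost on the graph of $Q$. The position of the second point therefore decides, for all extreme levels together, on which side of the graph the line lies.

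**Theorem 2** *i) Assume (B.2). Let $m=m_n\geq1$, bounded or not, and $k=k_n$ satisfy $m/k\to0$ and $\limsup\ln k/\ln n<1$. Then*
$$\sup_{\emptyset\ne\mathcal B\subset(0,1/n]}\Big|\mathbb P\big(K_n(\beta)\ni Q(\beta)\text{ for all }\beta\in\mathcal B\big)-\gamma\Big|=\mathcal O\left((m/k)^{1/2}+m^{1/2}\eta(2k/n)\right).$$
*Uniformly in $\beta\le1/n$, the log-length of $K_n(\beta)$ is*
$$\mathcal O_{\mathbb P}\left(\frac{\ln(k/(n\beta))}{m^{1/2}\ln(k/m)}\right).$$

*ii) Let $F$ be arbitrary, $m$ be fixed and $k=\lfloor\sqrt n\rfloor$. Then*
$$\mathbb P\big(K_n(\beta)\ni Q(\beta)\text{ for all }\beta\in(0,1/n]\big)\to\gamma$$
*for every $\gamma\in(0,1)$ if and only if (B.2) holds.*

With the choices made in ii), (A.1) alone gives an asymptotically exact band of log-length $\mathcal O_{\mathbb P}(\ln(1/\beta)/\ln n)$.

## 4 Optimality of the length

To treat all signs of $\xi$ together, we express lengths on the scale of the index. Under (B.1), let
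$$a(u):=\frac{Q(u/2)-Q(u)}{D(\xi,\ln2)} .$$
The *standardized length* $\Delta_n(C,\beta)$ of an interval $C$ of length $|C|$ is the number $\delta\in[0,\infty]$ such that
$$|C|=a(k/n)\big[D(\xi+\delta,x)-D(\xi,x)\big],\qquad x=\ln\frac k{n\beta}.$$
Thus $|C|$ is the displacement of a GP quantile when the index is raised by $\delta$ beyond the level $k/n$. If $x=\mathcal O(k^{1/2})$, a standardized length of order $k^{-1/2}$ corresponds to the familiar rate $k^{-1/2}a(k/n)\int_0^xse^{\xi s}ds$.

**Proposition 2** *Assume (B.1), and (1) with $\omega=\Omega_\xi$. Then $\Delta_n(J_n(\beta,\mathcal B),\beta)=\mathcal O_{\mathbb P}(k_n^{-1/2})$, uniformly in $\mathcal B\subset(0,1/n]$ and $\beta\in\mathcal B$.*

We say that $F$ has an *exact GP tail* with index $\xi$ if $Q(u)=c_1+c_2D(\xi,\ln(1/u))$ near $0$, with $c_2>0$. It has an *exact Pareto tail* if $Q(u)=du^{-\xi}$ near $0$, with $d,\xi>0$.

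**Theorem 3** *Let $\beta_n\in(0,1/n]$ be any sequence, and let $C_n$ be any intervals computed from $X_1,\dots,X_n$.*

*i) Let $\psi:(0,1)\to(0,\infty)$ be non-decreasing. Let $k_n\ge2$ satisfy $k_n/n\to0$ and $\liminf k_n^{1/2}\psi(k_n/n)>0$. Let $\Xi$ be a non-empty open interval, contained in $(-1/2,\infty)$ if $k_n$ is unbounded.*

*Suppose that $\Delta_n(C_n,\beta_n)=o_{\mathbb P}(k_n^{-1/2})$ for every $F$ having an exact GP tail with index in $\Xi$. Then there are $\xi\in\Xi$ and a distribution with $\Omega_\xi(u)=o(\psi(u))$ as $u\to0$, for which*
$$\liminf_{n\to\infty}\mathbb P\big(C_n\ni Q(\beta_n)\big)=0. \tag{2}$$

*ii) Suppose that the log-length of $C_n$ is $o_{\mathbb P}(\ln(1/\beta_n)/\ln n)$ for every $F$ having an exact Pareto tail. Then (2) holds for some distribution satisfying (A.1).*

Suppose that $\psi(2u)=\mathcal O(\psi(u))$, and that $k_n$ satisfies the first two conditions in (1) together with $k_n^{1/2}\psi(k_n/n)\asymp1$. By Theorem 1, $J_n$ is asymptotically exact for every distribution with $\Omega_\xi=o(\psi)$. By Proposition 2 and Theorem 3, its length has the optimal order for this class, for the indices allowed in Theorem 3. Three examples are:

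- $\psi\equiv1$ with $k_n$ constant, which is the whole of (B.1);
- $\psi(u)=(\ln(1/u))^{-r}$, $r>0$, with $k_n\asymp(\ln n)^{2r}$;
- $\psi(u)=u^r$, $r>0$, with $k_n\asymp n^{2r/(2r+1)}$.

Likewise, the band of Theorem 2, ii) has the optimal order of log-length under (A.1). In particular, (A.2) can be dropped from Proposition 1 only by giving up a vanishing log-length. These statements concern orders of magnitude, and we do not claim that the constants are optimal.

## Appendix - Proofs

### Preliminary results

We write $X_i=Q(U_i)$ with independent standard uniform variables $U_i$. Then $Y_j=Q(U_{j,n})$, where $U_{1,n}\le\dots\le U_{n,n}$. Let $\tau:=\ln2$ and, for $x,y>0$,
$$R(\theta,y,x):=\frac{D(\theta,x)}{D(-\theta,y)},\qquad\Psi:=\ln R,\qquad\mu(\theta,x):=\partial_\theta\ln D(\theta,x).$$
The number $\mu(\theta,x)$ is the mean of the density proportional to $e^{\theta s}$ on $[0,x]$. It lies in $(0,x)$ and increases with each argument. We have $\Psi(\theta,\tau,\tau)=\theta\tau$ and
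$$\partial_\theta\Psi=\mu(\theta,x)+\mu(-\theta,y),\qquad\partial_y\Psi=-\frac1{D(\theta,y)},\qquad\partial_x\Psi=\frac1{D(-\theta,x)}. \tag{3}$$

The first lemma is a quantitative variant of the Potter-type inequalities in [8, Appendix B]. We set $g(s):=Q(e^{-s})$ and $\sigma(s):=a(e^{-s})$.

**Lemma 1** *Let $M>0$ and $r\in(0,\tau]$. There are $C,\varepsilon_0>0$, depending only on $M$ and $r$, such that the following holds whenever $|\xi|\le M$ and $\Omega_\xi(e^{-t})\le\varepsilon\le\varepsilon_0$.*

*i) For all $s\ge t$, $z\ge0$ and $x\ge r$,*
$$\left|\ln\frac{\sigma(s+z)}{\sigma(s)}-\xi z\right|\le C\varepsilon(1+z), \tag{4}$$
$$e^{-C\varepsilon}D(\xi-C\varepsilon,x)\le\frac{g(s+x)-g(s)}{\sigma(s)}\le e^{C\varepsilon}D(\xi+C\varepsilon,x). \tag{5}$$

*ii) For all $y\in[r,1/r]$ and $x\ge r$, there is $\theta$ with $|\theta-\xi|\le C\varepsilon$ such that*
$$\frac{g(t+y+x)-g(t+y)}{g(t+y)-g(t)}=R(\theta,y,x).$$

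**Proof** – All constants depend only on $M$ and $r$.

i) By the definition of $\Omega_\xi$, for $s\ge t$ and $x\in[0,2\tau]$,
$$g(s+x)-g(s)=\sigma(s)\big(D(\xi,x)+\mathcal O(\varepsilon)\big). \tag{6}$$
For $z\in[0,\tau]$, subtracting the case $x=z$ from the case $x=z+\tau$ gives $\sigma(s+z)=\sigma(s)e^{\xi z+\mathcal O(\varepsilon)}$. Iterating this relation gives (4).

For $x\ge r$, cut $[0,x]$ into $\lfloor x/r\rfloor$ equal pieces. Their common length is in $[r,2\tau]$. On a piece $[z',z'']$, (4) and (6) give
$$g(s+z'')-g(s+z')=\sigma(s)\,e^{\mathcal O(\varepsilon(1+z'))}\int_{z'}^{z''}e^{\xi z}dz .$$
This lies between the two numbers $\sigma(s)\int_{z'}^{z''}e^{\xi z\pm C\varepsilon(1+z)}dz$. Summing over the pieces gives (5).

ii) Since $y\le1/r$, (4) and (5) give $g(t+y)-g(t)=\sigma(t+y)D(-\xi,y)e^{\mathcal O(\varepsilon)}$. By (5) at $s=t+y$, the logarithm of the ratio under study is therefore at most
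$$\ln D(\xi+C_1\varepsilon,x)-\ln D(-\xi,y)+C_1\varepsilon .$$
We have $\mu(\theta,y)\ge\mu(-M-1,r)>0$ for $|\theta|\le M+1$. Hence the last term can be absorbed in the second one, and the expression is at most $\Psi(\xi+C_2\varepsilon,y,x)$ for $C_2$ large and $\varepsilon_0$ small. The lower bound $\Psi(\xi-C_2\varepsilon,y,x)$ is obtained in the same way. The intermediate value theorem gives $\theta$. ∎

We next use Rényi's representation: with independent standard exponential variables $E_i$,
$$(-\ln U_{j,n})_{j\le n}\overset d=\Big(\sum_{i=j}^nE_i/i\Big)_{j\le n}. \tag{7}$$

**Lemma 2** *i) For $j\le n$, $\mathbb E|\ln(nU_{j,n}/j)|\le3j^{-1/2}$. Consequently $|\ln(nb_\bullet/m)|\le6m^{-1/2}/(1-\gamma)$ for $\bullet\in\{L,R\}$.*

*ii) If $2m\le k\le n$, then $\ln(U_{k,n}/U_{m,n})$ is independent of $U_{k,n}$ and has a density bounded by $(2m)^{1/2}$.*

**Proof** – i) By (7), the mean of $-\ln U_{j,n}$ is within $1/j$ of $\ln(n/j)$, and its variance is at most $2/j$. This gives the first bound. The second follows from Markov's inequality, since $b_L$ and $b_R$ are quantiles of $U_{m,n}$.

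ii) Independence follows from (7). The variable is a sum of independent exponential variables, so its density is log-concave. Its variance is $\sum_{i=m}^{k-1}i^{-2}\ge1/(2m)$. A log-concave density on $\mathbb R$ is bounded by the inverse of its standard deviation [11, Lemma 5.5]. ∎

**Lemma 3** *Assume (1). Let the sample of size $n$ be drawn from $F_n\in\mathcal F(M,\omega)$, with index $\xi_n\to\xi$, and let $\emptyset\ne\mathcal B_n\subset(0,1/n]$. Suppose that one of the following holds:*

*a) $k$ is constant, and the closure of $n\mathcal B_n$ converges in the Hausdorff metric to a compact set $S\subset[0,1]$;*

*b) $k\to\infty$.*

*Then $\widehat\xi_n(k)-\xi_n=\mathcal O_{\mathbb P}(k^{-1/2})$ and $\mathbb P(k^{1/2}T_n(\mathcal B_n)\le\lambda)\to H(\lambda)$ for all $\lambda\in\mathbb R$. The function $H$ is continuous, with $H(0)=0$ and $H(+\infty)>\gamma$. It depends only on $(\xi,k,S)$ in case a), and only on $\xi$ in case b). The same statement holds along subsequences.*

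**Proof** – Put
$$w_n:=\ln\frac{nU_{k,n}}k,\qquad y_n:=\ln\frac{U_{2k,n}}{U_{k,n}},\qquad z_n:=\ln\frac{U_{4k,n}}{U_{2k,n}} .$$
In case a), $n(U_{k,n},U_{2k,n},U_{4k,n})$ converges in distribution to $(\Gamma_k,\Gamma_{2k},\Gamma_{4k})$, where $\Gamma_j:=E_1+\dots+E_j$. In case b), (7) and the central limit theorem show that $k^{1/2}(w_n,y_n-\tau,z_n-\tau)$ converges to a centered Gaussian vector $(N_0,N_1,N_2)$. Here $N_1$ and $N_2$ are independent, with variances $1/2$ and $1/4$.

All the statistics considered are functions of these three uniform order statistics. By Skorokhod's theorem, we may assume almost sure convergence and argue at a fixed outcome.

Let $\beta_n\le1/n$ be any sequence and $x_n:=\ln(k/(n\beta_n))$. Lemma 1 shows that eventually $Y_k>Y_{2k}>Y_{4k}$ and
$$\tau\,\widehat\xi_n(k)=\Psi(\theta_n',z_n,y_n). \tag{8}$$
If $\liminf(x_n+w_n)>0$, it also gives
$$R(\Theta_n(\beta_n),\tau,x_n)=R(\theta_n,y_n,x_n+w_n). \tag{9}$$
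Both $\theta_n$ and $\theta_n'$ are of the form $\xi_n+\mathcal O(\omega(U_{4k,n}))=\xi_n+o(k^{-1/2})$.

*Case a).* Let $y$ and $z$ be the limits of $y_n$ and $z_n$. By (8), $\widehat\xi_n(k)\to Z:=\Psi(\xi,z,y)/\tau$.

We claim that if $n\beta_n\to s<\Gamma_k$, then $\Theta_n(\beta_n)$ has a finite limit $\Theta(s)$ that depends only on $s,\xi,k,\Gamma_k$ and $\Gamma_{2k}$. Since $R$ increases in $\theta$, it suffices to compare the right-hand side $r_n$ of (9) with $R(\theta,\tau,x_n)$ for fixed $\theta$.

- If $s>0$, continuity shows that $\Theta(s)$ is the solution in $\theta$ of $R(\theta,\tau,\ln(k/s))=R(\xi,y,\ln(\Gamma_k/s))$.
- If $s=0$ and $\xi<0$, then $r_n\to1/(e^{-\xi y}-1)$, while $R(\theta,\tau,x_n)\to1/(e^{-\theta\tau}-1)$ for $\theta<0$. Hence $\Theta(0)=\xi y/\tau$.
- If $s=0$ and $\xi\ge0$, then $r_n\to\infty$ and $\ln r_n/x_n\to\xi$. On the other hand, $R(\theta,\tau,x_n)$ is bounded for $\theta<0$, and $\Psi(\theta,\tau,x_n)/x_n\to\theta$ for $\theta>0$. Hence $\Theta(0)=\xi$.

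Almost surely, $\Gamma_k\ne\max S$. If $\Gamma_k<\max S$, then $\mathcal B_n$ eventually contains a level larger than $U_{k,n}$, so that $T_n(\mathcal B_n)=\infty$. If $\Gamma_k>\max S$, then
$$T_n(\mathcal B_n)\to T:=\sup_{s\in S}|\Theta(s)-Z|<\infty .$$
Indeed, every $s\in S$ is a limit of points of $n\mathcal B_n$, which gives the lower bound. The upper bound and the finiteness follow from the claim, applied to convergent subsequences of near-maximizers. We set $T=\infty$ when $\Gamma_k<\max S$.

Given $(\Gamma_k,\Gamma_{2k})$, each finite value of $T$ corresponds to at most two values of $Z$. Moreover, $Z$ is a strictly decreasing function of $\Gamma_{4k}$, which has a conditional density. Thus $T$ has no finite atom. Finally,
$$\mathbb P(T=\infty)\le\mathbb P(\Gamma_k\le1)\le1/k!<1-\gamma .$$
The conclusion holds with $H(\lambda)=\mathbb P(k^{1/2}T\le\lambda)$.

*Case b).* By (3) and (8),
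$$k^{1/2}\big(\widehat\xi_n(k)-\xi_n\big)\to Z:=\frac1\tau\left(\frac{N_1}{D(-\xi,\tau)}-\frac{N_2}{D(\xi,\tau)}\right).$$
Here $x_n\ge\ln k\to\infty$, so we examine (3) as $(\theta,y,x)\to(\xi,\tau,\infty)$.

If $\xi<0$, then $\partial_x\Psi\to0$, while $\partial_y\Psi$ and $\partial_\theta\Psi$ have finite limits, the second one positive. If $\xi\ge0$, then $\partial_x\Psi$ and $\partial_y\Psi$ stay bounded. In that case $\partial_\theta\Psi\to\infty$, because eventually $\mu(\theta,x)\ge\mu(-\varepsilon,x)\to1/\varepsilon$ for every $\varepsilon>0$.

In both cases, $\partial_x\Psi/\partial_\theta\Psi\to0$, and $\partial_y\Psi/\partial_\theta\Psi$ has a finite limit $q=q(\xi)$. For fixed $\lambda$, the mean value theorem then gives
$$\Psi(\xi_n+\lambda k^{-1/2},\tau,x_n)-\Psi(\theta_n,y_n,x_n+w_n)=k^{-1/2}d_n\big(\lambda-qN_1+o(1)\big),$$
where $d_n>0$ is the value of $\partial_\theta\Psi$ at an intermediate point. By (9) and monotonicity, $k^{1/2}(\Theta_n(\beta_n)-\xi_n)\to qN_1$.

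The sequence $\beta_n$ was arbitrary, so this convergence is uniform on $(0,1/n]$. Hence $k^{1/2}T_n(\mathcal B_n)\to|qN_1-Z|$. The Gaussian variable $qN_1-Z$ is non-degenerate because the coefficient of $N_2$ is not zero. ∎

### Proof of main results

**Proof of Theorem 1** – Take any $F_n\in\mathcal F(M,\omega)$, with indices $\xi_n$, and any non-empty $\mathcal B_n\subset(0,1/n]$. By compactness, every subsequence has a further subsequence to which Lemma 3 applies. It suffices to prove that the coverage probability tends to $\gamma$ along the latter.

Identity (8) also holds with $\lfloor\sqrt n\rfloor$ in place of $k$, with $\theta_n'-\xi_n\to0$ in probability since $\omega(0+)=0$. Hence $\widehat\xi_n(\lfloor\sqrt n\rfloor)\to\xi$ in probability. In particular, both estimators are defined with probability tending to one.

For small $\varepsilon>0$, choose $\lambda_\pm$ such that $H(\lambda_\pm)=\gamma\pm\varepsilon$. For any sequence $\theta_n\to\xi$, the GP distribution with index $\theta_n$ eventually belongs to $\mathcal F(M+1,\omega)$. Lemma 3 applies to these distributions, with the same function $H$. Hence $k^{1/2}c_n(\theta_n,\mathcal B_n)\in[\lambda_-,\lambda_+]$ eventually. As this holds for every sequence $\theta_n\to\xi$,
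$$\mathbb P\big(\lambda_-\le k^{1/2}\widehat c_n\le\lambda_+\big)\to1 .$$
When both estimators are defined and $\widehat c_n<\infty$, the coverage event is $\{T_n(\mathcal B_n)\le\widehat c_n\}$. Its probability therefore lies between $\gamma-\varepsilon+o(1)$ and $\gamma+\varepsilon+o(1)$. Letting $\varepsilon\to0$ ends the proof. ∎

The same argument shows that $\widehat c_n=\mathcal O_{\mathbb P}(k^{-1/2})$. This bound is uniform in $\mathcal B$, because $\widehat c_n$ is largest for $\mathcal B=(0,1/n]$. By (3), $\partial_\theta\Psi\le x+y$. Hence, when $Y_k>0$ and the bounds in Definition 1 are defined, the log-length of $J_n(\beta,\mathcal B)$ is at most
$$2\,\widehat c_n\ln\frac{2k}{n\beta}. \tag{10}$$

**Proof of Corollary 2** – The convergence in (A.2) is locally uniform [8, Theorem 2.3.9]. Thus $Q(v/x)/Q(v)=x^\xi+\mathcal O(|A(1/v)|)$ uniformly in $x\in[1,4]$. Since $\xi>0$,
$$\Omega_\xi(u)=\mathcal O\Big(\sup_{v\le u}|A(1/v)|\Big)=\mathcal O(|A(1/u)|).$$
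The last step uses the regular variation of $|A|$ if $\rho<0$, and its monotonicity if $\rho=0$. As $|A(n/(5k))|\asymp|A(n/k)|$, condition (1) holds with $\omega=\Omega_\xi$, and Theorem 1 applies.

The log-length of $I_n$ is $\bar\xi_n\ln(b_R/b_L)$. It is of exact order $m^{-1/2}$ in probability, by the asymptotic normality of $U_{m,n}$. By (10), the ratio of the log-lengths is
$$\mathcal O_{\mathbb P}\left((m/k)^{1/2}\ln\frac m{n\beta_n}+(m/k)^{1/2}\ln\frac{2k}m\right).$$
The first term tends to $0$ by assumption. This forces $m/k\to0$, so the second term tends to $0$ as well. ∎

**Proof of Theorem 2** – i) Let $u:=k/n$, $\eta_n:=\eta(2u)$ and $V:=\ln(u/U_{k,n})$. We work on the event $\{n^{-2}\le U_{m,n},\ U_{k,n}\le2u\}$. By Lemma 2, its complement has probability $\mathcal O(k^{-1/2})$.

Chaining along the levels $2u,(2u)^2,(2u)^4,\dots$, and using $\ln(1/u)\asymp\ln n$, we get for all $v\le2u$
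$$|L(v)-L(2u)|\le\eta_n\left(1+\log_2\frac{\ln v}{\ln(2u)}\right)\le C\eta_n\frac{\ln(1/v)}{\ln n}. \tag{11}$$

Let $b\in\{b_L,b_R\}$, $\beta\le1/n$ and $\kappa:=\ln(u/\beta)/\ln(u/b)$. By Lemma 2, $nb\asymp m$, so that $0<\ln(u/b)\le2\ln k$ for large $n$. It follows that
$$\kappa\ge\frac12\left(1+\frac{\ln(1/(n\beta))}{\ln k}\right)\ge\frac{\ln(1/\beta)}{2\ln n}\ge\frac12 . \tag{12}$$
The bound $B(\beta)$ of $K_n(\beta)$ associated with $b$ satisfies $\ln B(\beta)=\kappa\ln Y_m+(1-\kappa)\ln Y_k$. We also have $\ln\beta=\kappa\ln b+(1-\kappa)\ln u$. Therefore
$$\ln\frac{B(\beta)}{Q(\beta)}=\kappa\xi\ln\frac b{U_{m,n}}+(1-\kappa)\xi V+\kappa L(U_{m,n})+(1-\kappa)L(U_{k,n})-L(\beta).$$
Since $|1-\kappa|\le\kappa$, (11) and (12) give, for all $\beta\le1/n$ simultaneously,
$$\left|\frac1{\kappa\xi}\ln\frac{B(\beta)}{Q(\beta)}-\ln\frac b{U_{m,n}}\right|\le|V|+C'\eta_n .$$

Thus $B(\beta)-Q(\beta)$ has the sign of $b-U_{m,n}$ for all these levels, unless $|\ln(b/U_{m,n})|\le|V|+C'\eta_n$. Conditioning on $U_{k,n}$ and using Lemma 2, the probability of this exception is at most
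$$2(2m)^{1/2}\big(3k^{-1/2}+C'\eta_n\big).$$
Outside the two exceptional events, coverage on any non-empty $\mathcal B$ is equivalent to $b_L<U_{m,n}<b_R$. That event has probability $\gamma$, which proves the first claim.

The log-length of $K_n(\beta)$ equals
$$\frac{\ln(Y_m/Y_k)\,\ln(b_R/b_L)}{\ln(u/b_L)\,\ln(u/b_R)}\,\ln\frac u\beta .$$
By (11) and Lemma 2, $\ln(Y_m/Y_k)=\xi\ln(k/m)+\mathcal O_{\mathbb P}(1)$. Lemma 2 also gives $\ln(u/b_\bullet)\sim\ln(k/m)$ and $\ln(b_R/b_L)=\mathcal O(m^{-1/2})$. The second claim follows.

ii) Sufficiency is contained in i). For necessity, fix $\gamma$ and let $\varepsilon(\gamma):=\lim_n\ln(b_R/b_L)$. This is the logarithm of a ratio of two quantiles of $\Gamma_m$, and it tends to $0$ as $\gamma\to0$.

For large $n$, the coverage event is not empty. Any outcome in it provides numbers $c$ and $0<\check\xi_L<\check\xi_R$ such that, with $t_n:=\ln(n/k)$ and $h(t):=\ln Q(e^{-t})$,
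$$c+\check\xi_L(t-t_n)\le h(t)\le c+\check\xi_R(t-t_n)\qquad\text{for all }t\ge\ln n .$$
By Definition 2, these numbers satisfy
$$\frac{\check\xi_R}{\check\xi_L}=1+\frac{\ln(b_R/b_L)}{\ln(k/(nb_R))}\le1+\frac{3\varepsilon(\gamma)}{\ln n}.$$
The lower and upper limits of $h(t)/t$ lie in $[\check\xi_L,\check\xi_R]$. Letting $n\to\infty$ shows that they have a common value $\xi\in(0,\infty)$. In particular, $\xi\in[\check\xi_L,\check\xi_R]$, and so
$$|h(t)-c-\xi(t-t_n)|\le9\xi\varepsilon(\gamma)\qquad\text{for }t\in[\ln n,3\ln n].$$
Hence, for all large $s$, the oscillation of $h(t)-\xi t=L(e^{-t})$ over $t\in[s,2s]$ is at most $18\xi\varepsilon(\gamma)$. Letting $\gamma\to0$ gives (B.2). ∎

**Proof of Proposition 2** – By (4) and (5), $(Y_k-Y_{2k})/a(k/n)=\mathcal O_{\mathbb P}(1)$. We also know that $|\widehat\xi_n(k)-\xi|+\widehat c_n=\mathcal O_{\mathbb P}(k^{-1/2})$, uniformly in $\mathcal B$. It is thus enough to work, for a large constant $C$, on the event where these two quantities are at most $C$ and $\delta:=Ck^{-1/2}$ respectively.

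For $|\theta-\xi|\le C$ and $x\ge\tau$, $\mu(\theta,x)$ is bounded away from $0$. Hence (3) gives $\partial_\theta R(\theta,\tau,x)\le C_1\partial_\theta D(\theta,x)$. Integrating in $\theta$ and using twice the convexity of $D(\cdot,x)$, we get for some $C_2\ge1$ and $x=\ln(k/(n\beta))$,
$$\begin{aligned}\frac{|J_n(\beta,\mathcal B)|}{a(k/n)}&\le C_2\big[D(\xi+\delta,x)-D(\xi-\delta,x)\big]\\&\le2C_2\big[D(\xi+\delta,x)-D(\xi,x)\big]\le D(\xi+2C_2\delta,x)-D(\xi,x).\end{aligned}$$
The standardized length is therefore at most $2C_2\delta$. ∎

**Proof of Theorem 3** – We change the tail beyond a high threshold, as in Hall and Welsh [10] and Drees [5]. A standard diagonal argument then combines infinitely many such changes into one distribution.

*Common scheme.* We construct quantile functions $Q_0,Q_1,\dots$ by induction. Given $Q_{i-1}$, we shall exhibit for all large $n$ a level $u(n)$, tending to $0$, and $i$ candidate quantile functions with three properties:

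- (a) each candidate equals $Q_{i-1}$ on $[u(n),1)$;
- (b) the law of the $n$-sample under each candidate is within total variation distance $1/i$ of its law under $Q_{i-1}$;
- (c) under $Q_{i-1}$, with probability at least $1-1/i$, $C_n$ contains the quantile of level $\beta_n$ of at most one candidate.

Choose such an $n=n_i$ and put $u_i:=u(n_i)$. For $i\geq2$, take $n_i>n_{i-1}$ so large that $u_i<\min(u_{i-1},\beta_{n_{i-1}}/i)$. By (c), the quantile of some candidate is covered with probability at most $2/i$ under $Q_{i-1}$. Call this candidate $Q_i$. By (b), the coverage probability under $Q_i$ at size $n_i$ is at most $3/i$.

The limit $Q:=\lim Q_i$ is a quantile function, equal to $Q_i$ on $[u_{i+1},1)$. In particular, $Q(\beta_{n_i})=Q_i(\beta_{n_i})$. The samples $(Q(U_j))_{j\le n_i}$ and $(Q_i(U_j))_{j\le n_i}$ differ with probability at most $n_iu_{i+1}\le1/i$. So the coverage probability under $Q$ at size $n_i$ is at most $4/i$, which gives (2). It remains to define the candidates and to check the tail of $Q$.

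*Part i).* Choose $\xi_0$ and $\delta_0\in(0,1]$ with $[\xi_0,\xi_0+\delta_0]\subset\Xi$, and let $Q_0$ be the GP quantile function with index $\xi_0$. Write $g_i(t):=Q_i(e^{-t})$. At each stage, $\ln g_i'$ will be continuous and piecewise linear, with final slope $\xi_i\in[\xi_0,\xi_0+\delta_0]$. Thus $Q_i$ has an exact GP tail.

Let $u(n):=k_n/n$ and $t:=\ln(n/k_n)$, with $n$ so large that $t$ exceeds all the previous break points. The candidates equal $g_{i-1}$ up to $t$. At $t+x$, for $x\geq0$, they equal
$$g_{i-1}(t)+g_{i-1}'(t)\,D(\xi_{i-1}+\delta,x),\qquad\delta=\frac{j\varepsilon_i}{ik_n^{1/2}},\quad j=1,\dots,i .$$
The number $\varepsilon_i\in(0,2^{-i}\delta_0]$ is fixed below, independently of $n$. Property (a) is clear.

Let $f_\theta(x)=(1+\theta x)^{-1/\theta-1}$ be the GP density on its support, and put $\mathcal H(\delta):=\|f_{\xi_{i-1}+\delta}^{1/2}-f_{\xi_{i-1}}^{1/2}\|_2$. A candidate and $Q_{i-1}$ differ only in a tail of mass $k_n/n$, where both are GP with the same location and scale. By the subadditivity of the squared Hellinger distance for products, the distance in (b) is at most $k_n^{1/2}\mathcal H(\delta)$.

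Scheffé's lemma gives $\mathcal H(\delta)\to0$ as $\delta\to0$, which is enough when $k_n$ is bounded. Otherwise $\xi_0>-1/2$. On $(-1/2,\infty)$, the map $\theta\mapsto f_\theta^{1/2}(x)$ is locally absolutely continuous for each $x$, and the Fisher information is $I(\theta)=2/((1+\theta)(1+2\theta))$; see [16]. The Cauchy–Schwarz inequality then gives
$$\mathcal H(\delta)^2\le\frac\delta4\int_{\xi_{i-1}}^{\xi_{i-1}+\delta}I(\theta)\,d\theta\le\frac{I(\xi_0)}4\,\delta^2 .$$
In both cases, (b) holds for all large $n$ if $\varepsilon_i$ is small enough.

Under $Q_{i-1}$, we have $a(k_n/n)=g_{i-1}'(t)$. By the convexity of $D(\cdot,x)$, an interval containing the quantiles of two candidates has standardized length at least $\varepsilon_i/(ik_n^{1/2})$. So (c) holds for large $n$, by the assumption on $C_n$.

The increments of the index satisfy
$$0\le\xi_i-\xi_{i-1}\le2^{-i}\delta_0k_{n_i}^{-1/2}\le C2^{-i}\psi(u_i).$$
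Hence $\xi_i$ converges to some $\xi\in\Xi$. Let $g(t)=Q(e^{-t})$ and $u\in(u_{i+1},u_i]$. On $[\ln(1/u),\infty)$, the slope of $\ln g'$ differs from $\xi$ by at most
$$\xi-\xi_i\le C\sum_{j>i}2^{-j}\psi(u_j)\le C2^{-i}\psi(u).$$
Integrating $g'$ over intervals of length at most $2\tau$ gives $\Omega_\xi(u)=\mathcal O(2^{-i}\psi(u))$. Thus $\Omega_\xi=o(\psi)$.

*Part ii).* Write $h_i(t):=\ln Q_i(e^{-t})$ and start from $h_0(t)=t$. At each stage, $h_i$ will be increasing and piecewise linear with final slope $\xi_i\ge1$. Thus $Q_i$ has an exact Pareto tail.

Let $\varphi_n$ be the continuous function equal to $0$ on $[0,\ln n-1]$, equal to $t/\ln n$ on $[\ln n,\infty)$, and linear in between. Take $u(n):=e/n$, with $\ln n-1$ beyond all the previous break points. The candidates are
$$h_{i-1}+\delta\varphi_n,\qquad\delta=j\varepsilon_i/i,\quad j=1,\dots,i,$$
where $\varepsilon_i\in(0,2^{-i}]$. Property (a) is clear.

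A candidate and $Q_{i-1}$ differ only in a tail of mass $e/n$. In this tail, the logarithmic excess is distributed as $\xi_{i-1}E_1$ under $Q_{i-1}$. Under the candidate, it is distributed as
$$(\xi_{i-1}+\delta)\min(E_1,1)+(\xi_{i-1}+\delta/\ln n)(E_1-1)_+ .$$
By Scheffé's lemma, the total variation distance between these two laws tends to $0$ with $\delta$, uniformly in $n\ge3$. The distance in (b) is at most $e$ times this distance, so (b) holds for $\varepsilon_i$ small enough.

The logarithms of the candidates' quantiles of level $\beta_n$ are spaced by $\varepsilon_i\ln(1/\beta_n)/(i\ln n)$. So (c) holds for large $n$, by the assumption on $C_n$.

Let $\delta_i\le2^{-i}$ be the value selected at step $i$, and put $\xi:=1+\sum_{i\geq1}\delta_i/\ln n_i$. Then
$$\ln Q(e^{-t})-\xi t=\sum_{i\ge1}\delta_i\left(\varphi_{n_i}(t)-\frac t{\ln n_i}\right).$$
Each bracket is bounded by $1$ in absolute value and vanishes for $t\ge\ln n_i$. By dominated convergence, the sum tends to $0$ as $t\to\infty$. Hence $Q$ satisfies (A.1). ∎
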